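# Nearly Minimax Kernel Widths for Noise-Free Classification via Eigenvalues of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Schölkopf, Shawe-Taylor, Smola and Williamson proposed tuning a Support Vector machine by a bound computed from the eigenvalues of the Gram matrix. We analyse this proposal for the hard margin Gaussian machine without offset, with widths on a dyadic grid. Suppose the labels are noise-free, the inputs are spread regularly over a $d$-dimensional set, and the class boundary crosses that set transversally and has smoothness $\beta>1$. Minimizing their criterion over the widths with margin at least $\exp(-\ln^3m)$ then gives error $m^{-\beta/(\beta+d-1)}$ from $m$ examples, up to a power of $\ln m$. This is the minimax rate, and neither $\beta$ nor $d$ need be known.

For $d\ge2$ the floor on the margin cannot be dropped. A new criterion, using the eigenvalues of a submatrix, needs no floor and is itself a distribution-free error bound of this order. By contrast, for $d\ge2$ the radius–margin criterion has error at least $m^{-2/(d+1)}$, up to logarithms, on normal inputs labelled by a halfspace.

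## 1 Introduction

The experiments in [13] suggest three things about the eigenvalue bound. Its minimizer is a good kernel width, it chooses better than the radius–margin quotient, and its numerical value is much too large. An upper bound on the error cannot establish any of these. We prove a form of each, and give a modified bound whose value has the minimax order.

Later work made the radius–margin bound optimal in the worst case [7, 9] and related the population spectrum to sample complexity [12]. These results do not show how well either criterion selects a kernel. The rates we know for Gaussian Support Vector (SV) classifiers [16, 6] depend on the mass near the class boundary and do not improve with its smoothness. The closest is that of Hamm and Steinwart [6], who tune a soft margin machine on a validation set. In our setting their rate is $m^{-1/(d+1)}$ up to logarithms, for every $\beta$. The minimax rate $m^{-\beta/(\beta+d-1)}$ is classical [11], and rates of this kind have been obtained by minimizing empirical risk over classes of sets or over neural networks [11, 8]. Theorem 4.2 shows that the ordinary Gaussian SV machine attains it up to logarithms, tuned on its training data alone.

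Three facts drive the proof.

1. At the right width the sample can be separated exactly, with margin at least $\exp(-C\ln^2m)$.
2. Such a margin is useless to the radius–margin bound, but it costs the eigenvalue bound only logarithmic factors. Belkin [1] made the corresponding observation for the fat-shattering dimension.
3. Because the dual coefficients are nonnegative, only the part of the Gram matrix near the class boundary matters for the error.

Section 3 proves the third fact for arbitrary distributions. Section 4 derives the rates, and Section 5 contains the two negative results.

## 2 Background Results

We observe $m\ge2$ independent examples $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$ with law $P$. Write $[m]=\{1,\dots,m\}$, $\ell=\ln m$ and $\mathrm{er}(f)=P\{yf(x)\le0\}$. Balls $B(x,s)$ are closed, and ties are broken by a fixed rule. The kernel and Gram matrix are
$$k(x,x')=\exp\big(-\|x-x'\|^2/2\sigma^2\big),\qquad G_{ij}=k(x_i,x_j),$$
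with feature map $\Phi(x)=k(\cdot,x)$.

The *SV machine* $f=f_\sigma$ is the function of least norm in feature space with $y_if(x_i)\ge1$ for all $i$. It exists unless some input occurs with both labels. Its margin is $\gamma=1/\|f\|\le1$. The optimality conditions give
$$f=\sum_i\alpha_iy_i\Phi(x_i),\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=\gamma^{-2}.\tag{1}$$
We put
$$t=\ln(2m/\gamma^2),\qquad r=\sigma\sqrt{2t},\tag{2}$$
so that the kernel equals $e^{-t}$ at distance $r$.

For $J\subseteq[m]$, let $G_J$ be the corresponding principal submatrix. Eigenvalues are listed in decreasing order and padded with zeros, and $\lambda_i=\lambda_i(G)$.

**Definition 2.1 (Eigenvalue Criteria)** The criterion of [13] is $U=\min\{n\ge2:\Upsilon(n)\le\gamma/8.001\}$, where
$$\Upsilon(n)=6\min_{1\le j<n}\Big[\sup_{i\ge1}2^{\frac{1-j}{i}}(\lambda_1\cdots\lambda_i)^{\frac1{2i}}\Big]\min\Big(1,\,1.86\sqrt{\tfrac{\log(m/(n-j)+1)}{n-j}}\Big).$$
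We keep the supremum over $i$, as in equation (22) of that paper, instead of evaluating it. The *index* of $J$ is
$$u(J)=\min\{j\ge1:\lambda_{j+1}(G_J)\le\gamma^2j\}.$$

The index is increasing in $J$, by interlacing. It is an empirical relative of the margin-adapted dimension of [12].

For a polynomial $q$, let $|q|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 2.2** *Fix $a\in\mathbb R^D$ and write $v=(x-a)/\sigma$.*

1. *If $\deg q\le n$, the function $q(v)k(x,a)$ has norm at most $\sqrt{n!}\,|q|$.*
2. *For each $n\ge1$ there is a subspace of dimension at most $n^D$ from which every $\Phi(x)$ has squared distance at most $(e\|v\|^2/n)^n$.*
3. *Every $f$ in feature space extends to an entire function with $|f(z)|\le\|f\|\exp(\|\mathrm{Im}\,z\|^2/\sigma^2)$.*

**Proof:** The functions $v^\nu k(x,a)/\sqrt{\nu!}$, for multi-indices $\nu$, form an orthonormal basis [15]. This gives part 1, and part 3 by the Cauchy–Schwarz inequality. The squared distance of $\Phi(x)$ from the span of the basis functions of degree below $n$ is $e^{-\|v\|^2}\sum_{j\ge n}\|v\|^{2j}/j!\le\|v\|^{2n}/n!$. ∎

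**Lemma 2.3** *We have $u([m])\le U$. If every $\Phi(x_i)$, $i\in J$, has squared distance at most $10^{-4}\gamma^2/m$ from a subspace of dimension $n\ge1$, then $u(J)\le n$. If this holds for $J=[m]$, then $U\le Cnt$ with $C$ absolute.*

**Proof:** For $n\le m$, taking $i=n$ gives $\Upsilon(n)\ge3\sqrt{\lambda_n/n}$. So either $U>m$ or $\lambda_U\le\gamma^2U$, which proves the first claim.

The subspace hypothesis gives $\lambda_{n+1}(G_J)\le\tau^2$ with $\tau=\gamma/100$, which proves the second. For $J=[m]$ it also gives $(\lambda_1\cdots\lambda_i)^{1/2}\le\tau^i(\sqrt m/\tau)^n$ for all $i$. Hence $\Upsilon(j+1)\le6\tau$ as soon as $2^{j-1}\ge(\sqrt m/\tau)^n$. ∎

We also use three standard results.

* **Linear classes [2].** As $v$ ranges over an $n$-dimensional space of functions, the sets $\{yv(x)\le a\}$, with $a$ fixed, have VC dimension at most $n$. They cut at most $(N+1)^n$ subsets from $N$ points. In a class of VC dimension at most $n$, with probability $1-m^{-2}$ every set containing no example has probability at most $Cn\ell/m$.
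* **Remez inequality [3].** If $q$ has degree at most $n$ and $\sup|q(x)|=1$ on a cube in $\mathbb R^d$, then $\{|q(x)|\le\eta^n\}$ fills at most a fraction $4d\eta$ of the cube.
* **Jensen's and Cartan's estimates [10, Ch. I].** Let $F$ be entire in one variable, with $|F(0)|\ge1$ and $|F|\le e^A$ on the disc of radius $6s$. Then $F$ has at most $CA$ zeros in $[-s,s]$. For $0<\eta<1/2$, we have $|F|\ge\eta^{CA}$ on $[-s,s]$ outside a set of length $\eta s$.

## 3 The Boundary Block on a Double Sample

In this section $\sigma$ is fixed, $P$ is arbitrary and constants are absolute. All statements concern samples for which the machine exists.

**Definition 3.1 (Boundary Index)** Fix $\delta\in(0,1)$ and let $L=16\ln(4m/\delta)$. Example $i$ is *settled* if
$$G_{ij}<e^{-36t}\ \text{ whenever }y_j\ne y_i,\qquad\text{and}\qquad\sum_{j\ne i,\ y_j=y_i}G_{ij}\ge L.$$
The *boundary index* is $b=u(J)$, where $J$ is the set of unsettled examples.

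The first condition says that no example of the other class lies within distance $6r$.

**Theorem 3.2** *With probability at least $1-\delta$,*
$$\mathrm{er}(f)\le\frac{C\,b\,\ln(m/\delta)}{m}.$$

We begin with three deterministic lemmas.

**Lemma 3.3** *Let $s\ge r$. If $B(x,s)$ contains an example with label $y$, and $B(x,3s)$ contains none with label $-y$, then $yf(x)>0$.*

**Proof:** Put $\eta=e^{-s^2/2\sigma^2}\le\gamma^2/2m$, and let $x_j$ be the given example. By (1), $\sum_{y_i=y}\alpha_iG_{ij}\ge1$. Examples farther than $s$ from $x_j$ contribute at most $1/2$ to this sum. The remaining coefficients therefore add up to at least $1/2$, and their examples lie in $B(x,2s)$. Hence $yf(x)\ge\eta^4/2-\gamma^{-2}\eta^9>0$. ∎

**Lemma 3.4** *If $I\subseteq J$ and the row sums of $G_I$ are at most $\Lambda$, then $|I|\le2\Lambda u(J)$. In particular, at most $3u(J)$ examples of $J$ can have pairwise distances exceeding $r$.*

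**Proof:** Let $u=u(J)$. Since $\lambda_1(G_I)\le\Lambda$, we have $|I|\le\sum_{i\in I}f(x_i)^2\le\Lambda\gamma^{-2}$. By interlacing,
$$|I|=\operatorname{tr}G_I\le u\Lambda+|I|\gamma^2u\le2u\Lambda.$$
For separated examples the row sums are at most $1+me^{-t}\le3/2$. ∎

The next lemma uses the maximal volume principle [5].

**Lemma 3.5** *Let $u=u(J)$. There is a subspace $V$, spanned by at most $2u$ of the $\Phi(x_i)$, such that the tube*
$$T=\{x:\operatorname{dist}^2(\Phi(x),V)\le2u\gamma^2\}$$
*contains $x_i$ for all $i\in J$. For every finite $S\subseteq T$, some $v$ in the span of $V$ and at most $8u$ vectors $\Phi(x)$, $x\in S$, satisfies $|f-v|<1/2$ on $S$.*

**Proof:** If $G_J$ has rank below $2u$, take the span of all its feature vectors. Otherwise choose $I\subseteq J$ of size $2u$ maximizing $\det G_I$, and let $V$ be the span of its feature vectors. For $i\in I$, let $d_i$ be the distance of $\Phi(x_i)$ from the span of the other $2u-1$. Then
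$$\sum_{i\in I}d_i^{-2}=\operatorname{tr}G_I^{-1}\ge u/\lambda_{u+1}(G_I)\ge\gamma^{-2},$$
so $d_i^2\le2u\gamma^2$ for some $i$. No feature vector from $J$ is farther than $d_i$ from that span, since exchanging it for $\Phi(x_i)$ would increase the determinant.

For the second claim, let $v$ be the projection of $f$ onto the current subspace, initially $V$. If $|f(x)-v(x)|\ge1/2$ for some $x\in S$, adjoin $\Phi(x)$. This increases $\|v\|^2$ by at least $1/(8u\gamma^2)$. As $\|v\|^2\le\gamma^{-2}$, there are at most $8u$ steps. ∎

The following proposition is a data-dependent symmetrization in the manner of [14].

**Proposition 3.6** *Suppose a rule assigns to each sample a set $J$, of index $u$, and a zone $Z\subseteq\mathbb R^D$. Assume that $Z$ is a union of at most $3u$ balls of a common, possibly infinite, radius centred at examples, and that every example in $Z$ belongs to $J$. Then with probability at least $1-\delta$ the set*
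$$E=\{(x,y):x\in Z,\text{ and }x\notin T\text{ or }yf(x)\le0\}$$
*has probability at most $Cu\ln(m/\delta)/m$.*

**Proof:** Fix a value of $u$ and $\epsilon\ge8/m$, and draw a second sample of size $m$. If $P(E)>\epsilon$, then with conditional probability at least $1/2$ it has at least $\epsilon m/2$ points in $E$.

Apply Lemma 3.5 to the points of the double sample that lie in $T$. The set
$$\{i\le2m:x_i\in Z,\text{ and }x_i\notin T\text{ or }y_iv(x_i)\le1/2\}$$
contains every new point in $E$ and no training example.

With $N=2m+1$, such a set is determined by the following choices:

* the centres of $Z$ and its trace on the double sample, in at most $N^{3u+1}$ ways;
* the space $V$ and the trace of $T$, in at most $N^{2u+1}$ ways;
* the adjoined vectors, in at most $N^{8u}$ ways;
* the trace of $\{yv\le1/2\}$, in at most $N^{10u}$ ways.

The radii cost only a factor $N$ each because the traces are nested. The resulting family of at most $N^{25u}$ sets does not depend on which points were used for training.

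Swap corresponding points of the two samples at random. A fixed set with at least $\epsilon m/2$ elements avoids the training half with probability at most $2^{-\epsilon m/2}$. So the probability that the index equals $u$ and $P(E)>\epsilon$ is at most $2N^{25u}2^{-\epsilon m/2}$. Choose $\epsilon$ to make this $\delta/m$, and sum over $u\le m$. ∎

**Proof of Theorem 3.2:** We first bound the probability that a test point has no example of its own label within distance $r$. This is a missing mass estimate in the spirit of [4].

Call $(x,y)$ *thin* if $\mathbb E[k(x,x')1\{y'=y\}]<L/2m$, where $(x',y')\sim P$. By Chernoff's bound, each of the following fails with probability at most $\delta/4$.

1. Every thin example violates the second condition of Definition 3.1. The failure probability is at most $me^{-L/6}$.
2. If $n$ is the number of thin examples, then $mP(\text{thin})\le2n+8\ln(4/\delta)$.
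3. The non-thin points with $\sum_{y_j=y}k(x,x_j)<1$ have probability at most $1/m$. Their expected probability is at most $e^{-L/16}$, so Markov's inequality applies.

By item 1 and Lemma 3.4, applied to each label separately, $n\le4(L+1)b$. A kernel sum of at least 1 has a term of at least $1/m>e^{-t}$. So outside a set of probability $CbL/m$, each test point has an example of its own label within $r$.

Now call an example *contested* if it has an example of the other class within $4r$. Contested examples are unsettled. Take a maximal set of them with pairwise distances exceeding $r$. It has at most $3b$ elements. Let $Z$ be the union of the balls of radius $2r$ around them. Any example in $Z$ has examples of both classes within $6r$, so it is unsettled. Proposition 3.6 therefore applies, with $\delta/4$ in place of $\delta$.

Suppose $(x,y)$ is misclassified and has an example $x_j$ of its own label within $r$. By Lemma 3.3, an example of the other class lies within $3r$ of $x$. Thus $x_j$ is contested, $x\in Z$, and $(x,y)\in E$. ∎

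## 4 Main Result

From now on widths range over
$$\Sigma=\{2^j:j\in\mathbb Z,\ m^{-2}\le2^j\le2m\},$$
and we take $\delta=m^{-2}$ in Definition 3.1.

**Definition 4.1 (Smooth Boundaries)** Let $1\le d\le D$ be integers, $\beta>1$ and $\kappa\ge1$. The class $\mathcal P(D,d,\beta,\kappa)$ consists of the laws with inputs in $B(0,\kappa)$ and labels $y=\operatorname{sign}g(x)$ such that:

1. On $B(0,\kappa)$, the derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $\kappa$. Those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\kappa$.
2. $s^d/\kappa\le P(B(x,s))\le\kappa s^d$ for $x$ in the support and $0<s\le1$.
3. $P(B(x,s)\cap\{|g|\le h\})\le\kappa hs^{d-1}$ for all $x$ and $0<h\le s\le1$.

For example, the inputs may have a density bounded above and below on a smooth compact $d$-dimensional submanifold, along which the gradient of $g$ does not vanish where $g=0$.

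Constants $C,c>0$ may now depend on $D,d,\beta,\kappa$, and $m$ is assumed large in terms of these.

**Theorem 4.2** *Let $P\in\mathcal P(D,d,\beta,\kappa)$. With probability at least $1-1/m$, both of the following hold.*

*(a) If $\hat\sigma$ minimizes $U$ among the widths in $\Sigma$ with $\gamma\ge\exp(-\ln^3m)$, then*
$$\mathrm{er}(f_{\hat\sigma})\le C\,m^{-\frac{\beta}{\beta+d-1}}(\ln m)^{5D+3}.$$

*(b) If $\hat\sigma$ minimizes $b$ over all of $\Sigma$, then*
$$\mathrm{er}(f_{\hat\sigma})\le\frac{C\,b(\hat\sigma)\ln m}{m}\le C'm^{-\frac{\beta}{\beta+d-1}}(\ln m)^{2D+1}.$$

*For $\kappa$ large enough, every learning rule has expected error at least $c\,m^{-\beta/(\beta+d-1)}$ on some member of the class.*

Neither selection rule uses $D$, $d$, $\beta$ or $\kappa$. The proof rests on two lemmas. The first constructs an exact separator at nearly the minimax resolution
$$R=m^{-1/(\beta+d-1)}.$$

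**Lemma 4.3** *There is a width $\sigma_*\in\Sigma$ with $cR/\ell\le\sigma_*\le R/\ell$ at which $t\le C\ell^2$, with probability at least $1-C/m^2$.*

**Proof:** Let $p_j$ be the Taylor polynomial of $g$ at $x_j$ of degree $\lceil\beta\rceil-1$. Then $|p_j-g|\le\varepsilon:=CR^\beta$ at all examples in $B(x_j,R)$. Put
$$I_j=\{i\ne j:\|x_i-x_j\|\le R,\ |g(x_i)|\le3\varepsilon\}.$$
Given $x_j$, condition 3 shows that each other example lies in $I_j$ with probability at most $3\kappa\varepsilon R^{d-1}\le C/m$. The probability that $|I_j|\ge n$ is thus at most $C^n/n!$. Together with condition 2, this shows that with probability $1-C/m^2$ all $|I_j|\le\ell$ and all pairwise distances are at least $m^{-4}$.

Define
$$f_j(x)=\frac{p_j(x)+2\varepsilon y_j}{\varepsilon}\;\prod_{i\in I_j}\frac{\|x-x_i\|^2}{\|x_j-x_i\|^2}\;k(x,x_j).\tag{3}$$
Then $y_jf_j(x_j)\ge2$. At any other example in $B(x_j,R)$ we have $y_if_j(x_i)\ge0$. Indeed, either $i\in I_j$ and the product vanishes, or $|g(x_i)|>3\varepsilon$ and the first factor has the sign of $g(x_i)$.

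Write $f_j=q_j(v)e^{-\|v\|^2/2}$ with $v=(x-x_j)/\sigma$ and $\sigma\le1$. The first factor of (3) has coefficient norm at most $Cm$, and each factor of the product has norm at most $Cm^8$. Hence $\deg q_j\le3\ell$ and $|q_j|\le e^{C_1\ell^2}$, with $C_1$ independent of $\sigma$.

Choose $\sigma_*\in\Sigma$ with $A\ell\le R/\sigma_*<2A\ell$, for a large constant $A$. Outside $B(x_j,R)$ we then have $\|v\|\ge A\ell$, so
$$|f_j(x)|\le\exp\big(C_1\ell^2+3\ell\|v\|-\|v\|^2/2\big)\le1/m.$$
It follows that $y_i\sum_jf_j(x_i)\ge1$ for every $i$. By Lemma 2.2, $\|\sum_jf_j\|\le e^{C\ell^2}$, and the SV machine has no larger norm. ∎

Let $s_0=(C_2\ell/m)^{1/d}$ with $C_2$ large. With probability at least $1-m^{-2}$,
$$\text{every ball of radius }s_0\text{ centred in the support contains at least }2L+1\text{ examples.}\tag{4}$$
To see this, cover the support by at most $m$ balls of radius $s_0/2$ centred in it, using condition 2, and apply Chernoff's bound to each.

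The second lemma shows that, up to powers of $t$, the criterion $U$ measures the volume of the support at scale $r$, while $b$ is bounded by the area of the class boundary.

**Lemma 4.4** *Assume (4), and write $\rho=\min(r,1)$. At every width,*
$$c\,(r+s_0)^{-d}\le U\le C\rho^{-d}t^{D+1}.\tag{5}$$
*At every width $\sigma\ge s_0$,*
$$b\le C\rho^{1-d}t^D\le C'\,U^{1-1/d}\,t^D.\tag{6}$$

**Proof:** By Lemmas 3.4 and 2.3, the examples are covered by $3U$ balls of radius $r$ centred at examples. By (4), the concentric balls of radius $r+s_0$ cover the support. Condition 2 gives the lower bound in (5).

On any ball of radius $\rho$ we have $\|v\|^2\le2t$ in Lemma 2.2. Taking $n=\lceil Ct\rceil$ there gives a subspace of dimension $Ct^D$ that approximates the features of the whole ball to squared distance $10^{-4}\gamma^2/m$. The support is covered by $C\rho^{-d}$ such balls. Adding their subspaces and applying Lemma 2.3 gives the upper bound in (5).

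Let $\sigma\ge s_0$. An example with no example of the other class within $6r$ has, by (4), at least $2L$ neighbours of its own class with kernel value at least $e^{-1/2}$. It is therefore settled. Since $g$ is bounded and Lipschitz, all unsettled examples satisfy $|g|\le C\rho$.

Take a maximal set of unsettled examples with pairwise distances exceeding $\rho$. The balls of radius $\rho/2$ around them are disjoint and have probability at least $c\rho^d$ each. On the support they lie in $\{|g|\le C\rho\}$, which has probability at most $C\rho$ by condition 3. So $C\rho^{1-d}$ balls of radius $\rho$ cover the unsettled examples, and Lemma 2.3 gives the first inequality of (6).

The second follows from $U\ge c\rho^{-d}$, which holds by (5) because $r\ge s_0$ and $U\ge1$. ∎

**Proof of Theorem 4.2:** Since $|\Sigma|\le C\ell$, with probability $1-1/m$ we have Theorem 3.2 at every width in $\Sigma$, Lemma 4.3, and (4). As $\beta>1$, the ratio $R/s_0$ exceeds a positive power of $m$, so $\sigma_*\ge s_0$. At $\sigma_*$ we have $r=\sigma_*\sqrt{2t}\le1$ and $t\le C\ell^2$. Lemma 4.4 yields
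$$b(\sigma_*)\le CR^{1-d}\ell^{2D},\qquad U(\sigma_*)\le CR^{-d}\ell^{2D+2}.$$
Since $R^{1-d}/m=R^\beta$, part (b) follows from $b(\hat\sigma)\le b(\sigma_*)$.

For (a), the width $\sigma_*$ satisfies the margin floor. Hence $U(\hat\sigma)\le U(\sigma_*)$, and $t\le3\ell^3$ at $\hat\sigma$. If $\hat\sigma<s_0$, then (5) would give $U(\hat\sigma)\ge cm\ell^{-1-3d/2}$. This is impossible, because $R^{-d}=m^{d/(\beta+d-1)}$ has exponent below 1. So (6) applies, and
$$b(\hat\sigma)\le C\,U(\sigma_*)^{1-1/d}\ell^{3D}\le CR^{1-d}\ell^{5D+2}.$$
Theorem 3.2 completes the proof of (a).

The lower bound is the classical argument [11]. Let $x$ be uniform on $[-1,1]^d\times\{0\}$, with first coordinate $x^{(1)}$ and next $d-1$ coordinates $x'$. Take
$$g=x^{(1)}-R^\beta\sum_a\omega_a\,\varphi\big((x'-a)/R\big),$$
with of order $R^{1-d}$ disjoint smooth bumps and independent fair bits $\omega_a$. Each bit determines the labels on its own region, whose probability is of order $R^{\beta+d-1}=1/m$. With probability bounded below, that region contains no example, and any rule then errs on half of it on average. Summing over the bumps gives $cR^{1-d}/m$. ∎

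Inequality (6) explains how a bound can be numerically poor and still select well. For $\sigma\ge s_0$ and margins above the floor, the error is at most $U^{1-1/d}/m$ up to logarithms. A bound of order $U/m$ overstates this by a factor $U^{1/d}$, but both expressions have the same minimizer.

## 5 Examples

Throughout this section $D=d\ge2$.

All feature vectors have unit length, so the radius–margin criterion, as used in [13], selects the width with the largest margin. Our first example lies outside Definition 4.1, since its inputs are unbounded.

**Theorem 5.1** *Let $x$ be standard normal in $\mathbb R^d$ and $y=\operatorname{sign}x^{(1)}$. For large $m$, both rules of Theorem 4.2 have expected error at most $C\ell^2/m$. The width in $\Sigma$ with the largest margin has expected error at least $m^{-2/(d+1)}\ell^{-3d}$.*

**Proof:** With probability $1-C/m$, all examples satisfy $\|x_i\|\le\ell$ and $|x_i^{(1)}|\ge m^{-2}$. At the largest width in $\Sigma$, the function $2m^2x^{(1)}k(x,0)$ is then feasible and has norm at most $4m^3$. Lemma 2.2 with $n=4$ and Lemma 2.3 give $U\le C\ell$ there. Since $b\le U$ at every width, Theorem 3.2 proves the first claim.

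Now let $\sigma$ maximize the margin. With probability $1-o(1)$, the smallest width in $\Sigma$ has $\lambda_m\ge1/2$, so the labels can be interpolated there with squared norm at most $2m$. Hence the selected machine has $\|f\|^2\le2m$.

*The selected width is small.* Put $s=\min(\sigma,1)$ and $S=[-s,s]\times[0,1]^{d-1}$. Cover $S$ by $Cs^{1-d}$ balls of radius $\sigma$. By Lemma 2.2 there is a subspace of dimension $Cs^{1-d}\ell^d$, depending only on $\sigma$ and $m$, such that the projection $v$ of $f$ onto it has $|f-v|\le1/8$ on $S$. The set $\{x\in S:yv\le3/4\}$ contains no example. By the result on linear classes, applied at every width in $\Sigma$, with probability $1-o(1)$
$$\operatorname{vol}\{x\in S:yf(x)\le1/2\}\le Cs^{1-d}\ell^{d+1}/m.\tag{7}$$

For a lower bound, let $M(x')=\sup_{x^{(1)}}|\partial_1f(x^{(1)},x')|$. Expand $f=\sum_ae_a(x^{(1)})f_a(x')$ in an orthonormal basis $(e_a)$ of the one-dimensional feature space. Then $M^2\le\sigma^{-2}\sum_af_a^2$. The Fourier transform of the kernel in $d-1$ variables is at most $C\sigma^{d-1}$, so $\int f_a^2\le C\sigma^{d-1}\|f_a\|^2$. Using $M\le\|f\|$ instead when $\sigma\ge1$, we obtain
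$$\int_{[0,1]^{d-1}}M^2\le Cs^{d-3}m.$$

Consider a segment $[-s,s]\times\{x'\}$. If $f$ has no zero on it, half of it is misclassified. Otherwise $|f|\le1/2$ on a length of at least $\min(s,1/2M)$. By Markov's inequality, the volume in (7) is therefore at least $c\min(s,s^{(3-d)/2}m^{-1/2})$. Comparing the two bounds gives $\sigma\le C\ell^2m^{-1/(d+1)}$. Since $t\le C\ell$, with probability $1-o(1)$
$$r\le r_0:=\ell^3m^{-1/(d+1)}.$$

*A small width makes errors.* Let $\tau=1/(mr_0^d)$. Let $W$ be the set of $x$ with $0<x^{(1)}<r_0/2$ at which the normal density lies in $[\tau,e\tau]$. Its cross-sections are shells with radius of order $\sqrt\ell$ and thickness of order $1/\sqrt\ell$. So $P(W)\ge c\tau r_0/\sqrt\ell$.

Fix $x\in W$. The density is of order $\tau$ throughout $B(x,3r_0)$. With probability bounded below, this ball contains exactly one example, and that example is negative and lies in $B(x,r_0)$. If also $r\le r_0$, Lemma 3.3 shows that $x$ is misclassified. The expected error is thus at least $cP(W)\ge cr_0^{1-d}/(m\sqrt\ell)$, which exceeds the stated bound. ∎

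The second example shows that the floor in Theorem 4.2(a) cannot be removed. Without it, $U$ can prefer memorizing the examples near a rippled boundary to learning the ripples.

**Theorem 5.2** *Let $\beta>1$ and $\theta=\beta+d-1+\frac1{d+1}$, and let $\kappa$ be large enough. For every large $m$ there is $P\in\mathcal P(d,d,\beta,\kappa)$ such that, with probability $1-o(1)$, the minimizer of $U$ over all of $\Sigma$ has error at least $c\,m^{-\beta/\theta}\ell^{-3\beta}$.*

**Proof:** Put $n_0=m^{1/\theta}$ and $N=n_0\ell^3$. Let $x$ be uniform on $Q=[-1,1]^d$, and let $g=x^{(1)}-N^{-\beta}\sin(Nx^{(2)})$. This law lies in the class, with $\kappa$ independent of $m$. We assume (4). The other events used below also have probability $1-o(1)$.

*Step 1: some width has $U\le n_0^d$.* The set $I=\{i:y_ix_i^{(1)}\le0\}$ has at most $K=2mN^{-\beta}$ elements. Let $n=\lceil dK^{1/d}\rceil$, so that the polynomials of degree at most $n$ form a space of dimension greater than $K$.

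For each $j$, choose such a polynomial $q_j$ with $\sup_Q|q_j(x)|=1$ that vanishes at $x_i$ for all $i\in I\setminus\{j\}$. This is the error-locator device of algebraic decoding. Make the choice using only the examples other than the $j$th. By independence and the Remez inequality, $|q_j(x_j)|\ge m^{-3n}$ for all $j$. Also $|x_j^{(1)}|\ge m^{-3}$ for all $j$. The polynomial
$$p=\sum_{j\in I}y_jq_j^2+m^{6n+5}\,x^{(1)}\sum_{j\notin I}q_j^2$$
then satisfies $y_ip(x_i)\ge m^{-6n}$ for every $i$.

Its degree is at most $2n+1$, and $|p|\le C^n\sup_Q|p(x)|\le m^{Cn}$. At the largest width in $\Sigma$, the function $2m^{6n}p(x)k(x,0)$ is feasible and has norm at most $m^{Cn}$. So $t\le Cn\ell$. At this width $\|v\|^2\le d/m^2$ on $Q$, so degree $Cn$ in Lemma 2.2 gives the accuracy required by Lemma 2.3. Hence $U\le Cn^{d+1}\ell\le n_0^d$, where we used $mn_0^{-\beta}=n_0^{d^2/(d+1)}$.

From now on all quantities refer to the selected width. There $u=u([m])\le U\le n_0^d$.

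*Step 2: $t/\rho\le Cn_0\ell$, where $\rho=\min(r,1)$.* Since $\theta>d$, we have $s_0=o(1/n_0)$, so (5) gives $r\ge c/n_0$. Apply Proposition 3.6 at every width in $\Sigma$, with $J=[m]$ and $Z=\mathbb R^d$. It shows that the tube $T$ fills at least half of $Q$.

Let $\nu=\lceil5n_0\rceil$ and $h=2/\nu$. By averaging over shifts, some grid of $\nu^d$ points with spacing $h$ has at least $2u+1$ points in $T$. Their projections onto $V$ are linearly dependent. So the least eigenvalue of the Gram matrix of the grid is at most $(2u+1)2u\gamma^2\le m^2\gamma^2$.

That eigenvalue equals $\mu^d$, where $\mu$ is the least eigenvalue of the $\nu\times\nu$ Toeplitz matrix $H_{ij}=e^{-(i-j)^2h^2/2\sigma^2}$. We bound $\mu$ in two ways.

* Poisson summation bounds the symbol of $H$ from below, giving $\mu\ge(\sigma/h)e^{-\pi^2\sigma^2/2h^2}$.
* Each Lagrange polynomial of the one-dimensional grid, multiplied by the kernel at its node, has norm at most $m^{C\nu}$ by Lemma 2.2. Since $(H^{-1})_{ii}$ is the least squared norm of such an interpolant, $1/\mu\le\operatorname{tr}H^{-1}\le m^{C\nu}$.

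Therefore $t\le C\min(\ell+\sigma^2n_0^2,\ n_0\ell)$. The second bound proves the claim when $r\ge1$. Substituting $\sigma^2=r^2/2t$ in the first gives $t\le C(\ell+rn_0)$, which proves it when $r<1$.

*Step 3: $f$ cannot follow the ripples.* By Lemma 2.2, $|f(z)|\le e^{Ct}$ whenever $\|\mathrm{Im}\,z\|\le12\rho$. By (4), $Q$ is covered by $C\rho^{-d}$ balls of radius $2\rho$ centred at examples, and $|f|\ge1$ at each centre. Apply Cartan's estimate on each line through a centre and integrate in polar coordinates. This gives $|f|\ge e^{-Ct\ell}$ on $Q$, outside an exceptional set of volume $1/m$.

Divide the slab $|x^{(1)}|\le N^{-\beta}/2$ into segments parallel to the second axis, of a common length in $[\rho,2\rho]$. The segments lying wholly in the exceptional set have total volume at most $1/m=o(N^{-\beta})$. On any other segment, Jensen's estimate at a non-exceptional point bounds the number of zeros of $f$ by
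$$Ct\ell\le C\rho n_0\ell^2=o(\rho N).$$
The segment contains at least $c\rho N$ full periods of the sine, and each label occupies at least a third of each period. On most periods $f$ has constant sign. So a fixed fraction of the slab is misclassified, and $\mathrm{er}(f)\ge cN^{-\beta}$. ∎

## 6 Conclusions

For noise-free problems with smooth boundaries and regular input distributions, the eigenvalue criterion with a very low floor on the margin selects a nearly minimax Gaussian SV machine. It adapts to the smoothness and to the intrinsic dimension. Deleting the settled examples from the Gram matrix removes the need for the floor and turns the criterion into an error bound of the same order. Maximizing the margin over widths can suffer the curse of dimensionality even when the target is linear.

The results have limits. The powers of $\ln m$ grow with the ambient dimension, and the constants have not been tuned for numerical use. Lemma 3.3 relies on the absence of an offset. Theorem 3.2 allows label noise, but the rates of Theorem 4.2 do not, and we do not know whether an SV machine can attain the corresponding minimax rates with noise.
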